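# Facets of a temporal rural postman polyhedron: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Buriuly et al. (arXiv:2411.02822) asserts that a family of connectivity inequalities defines facets of the Cascaded Graph Formulation (CGF) of the Rural Postman Problem with Temporal Unavailability. The theorem is false as stated, already for a base graph with three vertices. This paper gives a short proof of a corrected statement. A condition on ears, checkable in linear time, is necessary for a facet. It is also sufficient under a covering condition, which is automatic when there are at least as many agents as service arcs. The proof replaces the counting of affinely independent solutions by one exchange identity for walks. Without the covering condition, recognizing the facets in the family is NP-hard. The validity of the inequalities and the dimension formula are proved in full.

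**Index Terms:** rural postman problem, multi-agent routing, replicated graph, facets, circulations.

## I. Introduction

Arc routing problems ask for cheap walks through prescribed links of a network. When links are closed at certain times, as railway tracks are by scheduled trains, the order of traversal matters. Tan and Sun [3] record this order for one agent by alternating service arcs with connecting paths. Buriuly et al. [2] record it for several agents in a layered *replicated graph*.

In [1], the same authors join the agents' graphs into a ring and obtain the CGF. Their polyhedral study follows that of Ávila et al. [4] for the generalized directed rural postman problem. Its main theorem says that certain connectivity inequalities, whose vertex sets may be disconnected, are facet-defining. The argument lists several families of solutions, arranges them in block matrices and counts them.

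**That theorem is false, so it cannot be proved at its stated strength.** We know of no earlier correction or alternative proof. This paper contributes the following:

- A counterexample to the facet theorem and to the connectivity lemma on which it rests (Proposition 1).
- Short proofs of validity and of the dimension formula, with no added hypotheses (Theorem 1 and Lemma 1).
- A corrected facet theorem (Theorem 2), whose necessity part holds under the original hypotheses.
- A proof that, unless P = NP, no polynomial-time test identifies the facets under the original hypotheses alone (Proposition 2).

One device is taken from [1]: some agents meet the service constraints while the route of another is varied. The other tools are standard, namely circulations, ears, and the exchange of two walks at a common vertex. No result of [1] is assumed.

Sections II and III fix the notation and the formulation. Section IV contains the polyhedral study, Section V discusses its hypotheses, and Section VI concludes. The three lemmas are proved in the Appendix.

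## II. Preliminaries and Terminologies

All graphs, walks, paths and cycles are directed. Parallel arcs are allowed.

**Base graph.** The base graph has a depot $d$, a set of deadhead arcs, and a set $A_*$ of $m\ge1$ service arcs. There are $K\ge2$ agents. The deadhead arcs form a strongly connected spanning subgraph.

**Replicated graph.** In $\mathcal G=(\mathcal V,\mathcal A)$, agent $k$ has a source $s_k$, a sink $t_k$, and $m+1$ *layers*. Each layer is a copy of the deadhead subgraph, and $v_{kl}$ is the copy of $v$ in layer $l$. Besides these intra-layer arcs there are:

1. inter-layer arcs $(v_{kl},v'_{k,l+1})$, $1\le l\le m$, for each service arc $a=(v,v')$, whose copies over all $k,l$ form the set $\mathcal A_a$;
2. the arcs $(s_k,d_{k1})$ and $(d_{kl},t_k)$, $2\le l\le m+1$;
3. the idle arc $I_k=(s_k,t_k)$ and the ring arc $(t_k,s_{k+1})$, with indices modulo $K$.

A first layer is entered only at the depot, and a last layer is left only there. Our assumption on the deadhead arcs is therefore equivalent to the strong connectivity of $\mathcal G$ assumed in [1].

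**Routes and tours.** A *route* of agent $k$ is a walk from $s_k$ to $t_k$ without ring arcs. A *tour* consists of one route per agent together with the ring arcs. Every closed walk through $s_1$ is a concatenation of tours. A walk *serves* $a$ if it uses an arc of $\mathcal A_a$. A tour is *feasible* if it serves every service arc.

We identify a walk with its vector of arc multiplicities. Let $X^0$ be the tour in which all agents are idle. For a route $R$ of agent $k$, put $\Delta(R)=R-I_k$. The tour with routes $R_1,\dots,R_K$ is then

$$X^0+\Delta(R_1)+\dots+\Delta(R_K).\tag{1}$$

### Graph theory notations

For $S\subseteq\mathcal V$, the induced subgraph is $G(S)$ and its arc set is $A(S)$. The arcs leaving and entering $S$ form $\delta^+(S)$ and $\delta^-(S)$. An arc *touches* $S$ if it has an end in $S$. We write $X(B)=\sum_{e\in B}X_e$.

A *circulation* is a real arc vector with inflow equal to outflow at every vertex. Two textbook facts are used [5]. The space $Z$ of circulations on $\mathcal G$ has dimension $|\mathcal A|-|\mathcal V|+1$, and every non-negative integer circulation is a sum of cycles. We also need the following standard observation.

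**Spanning fact.** *The circulations on a strongly connected subgraph of $\mathcal G$ containing all sources are spanned by the tours in that subgraph.*

Indeed, the integer circulations span this space. Let $z$ be one of them, and let $W$ be a closed walk using every arc of the subgraph. For a large integer $N$, the vector $z+NW$ is positive on the subgraph, so it is a closed walk through $s_1$ by Euler's theorem. Thus $z=(z+NW)-NW$ is a combination of tours.

## III. The Cascaded Graph Formulation

A *solution* is a non-negative integer circulation $X$ on $\mathcal G$ with

$$X(\delta^+(s_k))=1\quad(1\le k\le K),\qquad X(\mathcal A_a)\ge1\quad(a\in A_*).$$

Let $P$ be the convex hull of the solutions. This is the polyhedron $\mathrm{CGF}_X$ of [1].

Every feasible tour is a solution. Conversely, a cycle that does not lie within a layer is a tour, so the source constraints show that every solution has the form

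$$\text{one feasible tour}\;+\;\text{cycles within layers}.\tag{2}$$

Fix a service arc $\breve a=(u,w)$ and put $H=\mathcal A_{\breve a}$. For $S\subseteq\mathcal V$, write $T=\mathcal V\setminus S$. The inequality under study is

$$f(X):=X(\delta^+(S))+X(H\cap A(T))\ \ge\ 1.\tag{3}$$

Call $S$ *admissible* if:

- **(A1)** $S$ contains no source or sink;
- **(A2)** $G(T)$ is strongly connected;
- **(A3)** every inter-layer arc touching $S$ belongs to $H$;
- **(A4)** every connected component of $G(S)$ is touched by an arc of $H$.

The facet theorem of [1, Section IV-D] claims that (3) defines a facet of $P$ for every admissible $S$.

In place of (A1), [1] writes $S\subseteq\mathcal V\setminus\{d\}$ without naming a copy of the depot. The reading does not matter here. For $m\ge2$, (A1) follows from (A2) and (A3). For $m=1$, it excludes only the cases where $T$ lies within one layer or is a single source or sink, and then (3) is invalid or holds as an equation. The sets $S$ in our counterexamples avoid every copy of the depot.

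## IV. Polyhedral study

### A. A counterexample

**Proposition 1.** *There is an admissible set $S$, touched by every arc of $H$, for which (3) does not define a facet.*

*Proof.* Take two agents and base vertices $d,p,q$. Join $d$ to each of $p,q$ by deadhead arcs in both directions. Add the service arcs $\breve a=(d,p)$ and $(d,q)$, and put

$$S=\{p_{kl}: k=1,2,\ l=2,3\}.$$

The four vertices of $S$ are the heads of the four arcs of $H$. The copies of the other service arc avoid $S$ and keep $G(T)$ strongly connected. Hence $S$ is admissible.

Let $B$ consist of the four deadhead arcs entering $S$. On $P$, flow balance gives

$$f(X)=X(\delta^-(S))=X(H)+X(B).$$

The face $F$ defined by (3) therefore lies in the face $F'$ defined by $X(H)\ge1$.

Let agent 1 serve each service arc once and make the detour $d_{13},p_{13},d_{13}$, while agent 2 is idle. This tour lies in $F'\setminus F$. A tour in which both agents serve both arcs lies in $P\setminus F'$. Thus $F\subsetneq F'\subsetneq P$, and $F$ is not a facet. ∎

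Here (3) reads $X(\delta^+(S))\ge1$, so the connectivity lemma of [1] fails as well. Step 2 of its proof assumes that every boundary arc can occur in a solution attaining equality. The arcs of $B$ cannot.

### B. Ears and validity

From now on $S$ is admissible. Let $D$ be $G(T)$ with the arcs of $H$ deleted.

An *ear* is a nonempty walk with both ends in $T$, all interior vertices in $S$, and no arc in $D$. Its ends may coincide. In particular, each arc of $H\cap A(T)$ is an ear. An ear is *serving* if it contains an arc of $H$. By (A1), an ear belongs to a single agent and passes through its layers in increasing order.

Every walk with both ends in $T$ splits uniquely into ears and arcs of $D$. The function $f$ counts exactly the last arc of each ear. So **the value of $f$ on a tour is its number of ears.**

**Theorem 1.** *Inequality (3) is valid for $P$.*

*Proof.* The tour in (2) uses an arc of $H$, so it has a serving ear. The cycles contribute non-negatively to $f$. ∎

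This proof also covers $K=1$ and the binary formulation of [1].

Call a solution *tight* if $f(X)=1$. For a tight solution, the tour in (2) has exactly one ear, which is serving, and each cycle in (2) lies in $D$ or in $G(S)$.

### C. The main theoretical results

The corrected theorem uses an ear condition and a covering condition.

- **(E)** Every arc outside $D$ lies on a serving ear.
- **(C)** For each agent $k$, some tour in $D$ leaves $k$ idle and serves every service arc other than $\breve a$.

**Lemma 1.** *The linear span of $P$ is $Z$. Consequently $\dim P=|\mathcal A|-|\mathcal V|$.*

The reason is that one agent can serve everything, leaving any other route free to vary.

**Lemma 2.** *Suppose every arc outside $D$ lies on a serving ear or on a cycle of $G(S)$. Then every non-serving ear equals $Q_1+Q_2-Q_3$ for serving ears $Q_1,Q_2,Q_3$. Moreover, (E) holds.*

The identity comes from crossing the given ear with a serving ear and exchanging their second halves.

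**Lemma 3.** *Suppose $m\ge2$ and (E) holds.*

*(a) The graph $D$ is strongly connected.*

*(b) For every route $R$ in $D$, the same agent has a route with exactly one ear that serves $\breve a$ and everything served by $R$.*

Both parts follow by rerouting between two consecutive layers.

**Theorem 2.** *Let $S$ be admissible. If (3) defines a facet of $P$, then (E) holds. Conversely, if (E) and (C) hold, then (3) defines a facet of $P$.*

*Proof.* The face $F$ defined by (3) is the convex hull of the tight solutions. Put

$$M=\operatorname{span}(F\cup\{X^0\})\subseteq Z.$$

The linear equation $f(X)=X(\delta^+(s_1))$ holds on $F$ but fails at $X^0$. Also, $F$ lies in a hyperplane missing the origin. Hence $\dim M=\dim F+2$, with $\dim\emptyset=-1$. By Lemma 1, $F$ is a facet exactly when $M=Z$.

*Necessity.* If (E) fails, Lemma 2 gives an arc $e$ outside $D$ that lies on no serving ear and on no cycle of $G(S)$. Then $X_e$ vanishes on every tight solution and on $X^0$, hence on $M$. Since $e$ lies on a cycle of $\mathcal G$, we have $M\ne Z$.

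*Sufficiency for $m\ge2$.*

**Step 1: $M$ contains every circulation on $D$.** Let $R$ be a route of agent $k$ in $D$. Take the tour given by (C) for $k$, and apply Lemma 3(b) to the route of another agent. This gives a tight feasible tour with $k$ idle. Assigning $R$ to $k$ keeps it tight and feasible, so $\Delta(R)\in M$. By (1), $M$ contains every tour in $D$. These tours span the circulations on $D$, by Lemma 3(a) and the spanning fact.

**Step 2: the arcs outside $D$.** Let $\pi$ set the coordinates of the arcs of $D$ to zero. Given a serving ear $Q$ of agent $k$, extend it by paths in $D$ to a route of $k$. Insert this route into the tour given by (C) for $k$. The result is a tight feasible tour whose image under $\pi$ is $Q$.

Thus $\pi(M)$ contains all serving ears, and by Lemma 2 it contains all ears. The image of any tour is a sum of ears, and the tours span $Z$, so $\pi(M)=\pi(Z)$. By Step 1, $M$ also contains the kernel of $\pi$ on $Z$. Hence $M=Z$.

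*Sufficiency for $m=1$.* If $T$ meets the layers of an agent, (A2) puts both ends of its only inter-layer arc in $T$. Then (A4) puts both of its layers in $T$. So each agent's layers lie wholly in $T$ or wholly in $S$, and every non-idle route $R$ has exactly one ear. The tour $X^0+\Delta(R)$ is therefore tight and feasible. By (1), $M$ contains every tour, so $M=Z$. ∎

## V. Results and Discussion

### A. Applying the criterion

**Corollary 1.** *Let $S$ be admissible. Suppose that $K\ge m$, or that $T$ induces a strongly connected graph in every layer. Then (3) defines a facet if and only if (E) holds.*

*Proof.* It suffices to derive (C) from (E). For $m=1$, use $X^0$. For $m\ge2$, the graph $D$ is strongly connected and contains all copies of the other $m-1$ service arcs. If $K\ge m$, assign these arcs to distinct agents other than $k$. In the second case, one agent other than $k$ serves them in succession and then follows a path in $D$ to its sink. ∎

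Condition (E) can be tested in linear time. Starting from the arcs of $H$, search forwards and backwards, never continuing through a vertex of $T$. The arcs found are exactly those on serving ears.

For $m\ge2$, (E) fails whenever $S$ meets a first or last layer. That layer also meets $T$ by (A3), so it has deadhead arcs leaving and entering $S$. But a serving ear cannot end in a first layer or begin in a last one. This applies to the set that [1] uses to cut off a fractional point, which contains a first-layer vertex.

In the other direction, (E) follows from this simple condition:

- **(E′)** $S$ misses all first and last layers. In each layer that it meets, it induces a strongly connected graph containing the copies of $u$ and $w$.

Indeed, a walk ending in $S$ can then be continued within $S$ to a copy of $u$, along an arc of $H$, and onwards until it reaches $T$. A walk starting in $S$ can be extended backwards through a copy of $w$ in the same way.

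For example, take the bidirected deadhead path $q,d,u,w$ with service arcs $(d,q)$ and $\breve a=(u,w)$. Let $S$ consist of all vertices $u_{k2}$ and $w_{k2}$. Then $X(\delta^+(S))\ge1$ defines a facet. So disconnected sets can give facets, as [1] intended.

### B. The covering condition cannot be dropped

**Proposition 2.** *Deciding whether (3) defines a facet is NP-hard, even for $K=4$ and admissible sets satisfying (E). For such sets the face can be empty.*

*Proof.* We reduce from the NP-complete problem of deciding whether a digraph $\Gamma$ on $n\ge2$ vertices has a Hamiltonian path [6]. Let $\Gamma'$ consist of three disjoint copies of $\Gamma$. Build a base graph from:

- the service arc $\breve a=(u,w)$;
- a service arc $(b_i,c_i)$ and a deadhead arc $(c_i,b_i)$ for each vertex $i$ of $\Gamma'$;
- a deadhead path $c_i,z_{ij},b_j$ for each arc $ij$ of $\Gamma'$;
- deadhead arcs in both directions between $u$ and every other vertex.

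Any $b_i$ may be the depot, and $m=3n+1$. For every agent, put into $S$ the copies of $u,w$ in layers $2,\dots,m$ and the copies of all $z_{ij}$ in layers $n+1,\dots,m$.

The first and last layers lie in $T$. Routes in $D$ that serve one arc $(b_i,c_i)$ repeatedly cover the remaining copies of $b_i,c_i$, and each copy of $z_{ij}$ in $T$ lies between two covered vertices. This gives (A2). Conditions (A1), (A3), (A4) and (E′) are immediate.

Consider a walk of one agent in $D$. After serving index $i$, it can next serve only $i$ again or an out-neighbour of $i$. The index can change only in layers $2,\dots,n$. The indices served therefore lie on a walk in $\Gamma'$ with at most $n-1$ arcs.

If $\Gamma$ has a Hamiltonian path, any three agents can serve the three copies within $D$. Each follows the path and then repeats its last index until the last layer. So (C) holds, and (3) defines a facet.

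If $\Gamma$ has no Hamiltonian path, each copy needs at least two such walks, making six in all. But deleting the ear and the ring arcs from a tight feasible tour leaves at most five walks, and the ear serves only $\breve a$. Hence there is no tight feasible tour, and the face is empty by (2). ∎

## VI. Conclusion

The inequalities of [1] are valid and its dimension formula is correct, so their use as cutting planes is unaffected. They need not define facets. The ear condition is always necessary, and under the covering condition it is sufficient. For arbitrary admissible sets we do not give a full characterization, and Proposition 2 rules out a polynomial-time one unless P = NP.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** Let $R$ be a route of agent $k$. Since the layers are strongly connected, another agent can serve all service arcs. The resulting tour is feasible whether $k$ is idle or follows $R$, so $\Delta(R)\in\operatorname{span}P$. Applying (1) to a feasible tour gives $X^0\in\operatorname{span}P$. Hence this span contains every tour, and it equals $Z$ by the spanning fact. As $P$ lies in the hyperplane $X(\delta^+(s_1))=1$, we get $\dim P=\dim Z-1$. ∎

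**Proof of Lemma 2.** Call $v\in S$ *marked* if some walk from $T$ to $v$, with all vertices after the first in $S$, contains an arc of $H$. An arc of $G(S)$ with a marked tail has a marked head.

Let $Q$ be a non-serving ear. Its last arc leaves $S$, so by hypothesis it is also the last arc of a serving ear. This arc is not in $H$, so its tail is marked. Let $v$ be the first marked vertex on $Q$, and let $U'$ be a walk witnessing the mark. Split $Q$ at its first visit to $v$ as $Q=UW$.

The last arc $e$ of $U$ has a marked head, while its tail is in $T$ or unmarked. So $e$ lies on no cycle of $G(S)$, and hence lies on a serving ear. On that ear, neither $e$ nor any earlier arc is in $H$. The part $W'$ after $e$ therefore contains an arc of $H$. Now $UW'$, $U'W$ and $U'W'$ are serving ears, and

$$UW=UW'+U'W-U'W'.$$

Finally, every arc outside $D$ lies on some ear, because $\mathcal G$ is strongly connected. If this ear $UW$ is non-serving, the arc also lies on $UW'$ or $U'W$. This proves (E). ∎

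**Proof of Lemma 3.** Let $h\in H$ join layers $l$ and $l+1$ of an agent. All inter-layer arcs of an ear are in $H$, by (A3). This gives:

$$\text{a serving ear that begins in layer }l\text{, or ends in layer }l+1\text{, contains }h.\tag{4}$$

(a) Suppose both ends of $h$ are in $T$, so that the only ear containing $h$ is $h$ itself. If layer $l$ met $S$, it would have a deadhead arc entering $S$. By (E), this arc would begin a serving ear, contradicting (4). Likewise, if layer $l+1$ met $S$, a deadhead arc leaving $S$ would end a serving ear there. So both layers lie in $T$, and $h$ can be bypassed in $D$ through a copy of another service arc. Now (A2) shows that $D$ is strongly connected.

(b) Let $y,y'\in T$ lie in layers $l$ and $l+1$ of the agent. Take a walk from $y$ to $y'$ consisting of $h$ and intra-layer arcs. By (E), its first arc outside $D$ begins a serving ear, and its last arc outside $D$ ends one. Both ears contain $h$, by (4). Splice them at $h$, keeping the initial and final parts of the walk that lie in $D$. This gives a *detour* from $y$ to $y'$ with exactly one ear, which contains $h$.

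If $R$ has $m$ inter-layer arcs, two of them are copies of the same service arc, since $R$ avoids $H$. Replace one of the two by a detour.

Otherwise, follow $R$ up to its last depot copy $d_{kl}$, where $l\le m$. If $R$ is idle, use instead the arc $(s_k,d_{k1})$, which lies in $D$ by (A2) and (A3), and put $l=1$. By (A3), layer $l+1$ contains a vertex of $T$. Take a detour to that vertex, and finish with a path in $D$ to $t_k$. ∎
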